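# Oracle complexity of convex minimization with sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls are needed to minimize a convex function with a sharp minimum to high accuracy. The function is 1-Lipschitz on $\mathbb R^n$, has a minimizer in the unit ball, and exceeds its minimum by at least $1/\kappa$ times the distance to the solution set, where $\kappa\ge3n$. Let the accuracy be $e^{-L}$. For $L\ge(2n\ln\kappa)^C$, with $C$ an absolute constant, the randomized complexity is of exact order $nL/\ln L$. Function values alone attain it, and subgradients do not improve it. For $L\ge(2n\ln\kappa)^{Cn}$ the deterministic complexity with function values is of exact order $n^2L/\ln L$. In every fixed dimension, therefore, the geometric rate of the center of gravity method is not optimal for these problems: the optimal error after $k$ calls is $k^{-\Theta(k)}$.

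**Keywords:** convex optimization, sharp minimum, oracle complexity, superlinear convergence, center of gravity method, derivative-free method

## Introduction and Notations

This paper concerns the problem

$$\min_{x\in E}f(x)=f_\star, \tag{1}$$

where $f$ is a convex 1-Lipschitz function on a Euclidean space $E$ of dimension $n$. We assume that the solution set $X_\star$ is nonempty and *sharp*:

$$f(x)-f_\star\ge \kappa^{-1}\operatorname{dist}(x,X_\star),\qquad x\in E. \tag{2}$$

The solution need not be unique. Condition (2) is a standard regularity assumption of nondifferentiable optimization [6, 7]. It holds with some $\kappa$ for every solvable piecewise linear problem, but it requires no smoothness or polyhedrality. We write the required accuracy as $\varepsilon=e^{-L}$.

Nurminski's separating plane algorithm with multiple cuts [1] delegates part of its work to low-dimensional subproblems. For these he suggests the center of gravity method [3, 4], which needs $O(nL)$ subgradients. On the class of all convex Lipschitz functions this is optimal at high accuracy [5]. However, the conjugate viewpoint of [1, 2] suggests that sharp problems are easier. If $X_\star=\{x^\star\}$, then (2) says that the conjugate $f^\star(g)$ equals $gx^\star-f_\star$ for $\|g\|\le1/\kappa$. Solving (1) then means finding the slope of a flat face of $\operatorname{epi}f^\star$. We ask whether this flatness alone allows one to beat the geometric rate, and by how much.

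The classical bounds under (2) are all proportional to $L$. Subgradient methods need $O(\kappa^2L)$ calls [6, 8], and Protasov's method needs $O(n^2\ln(n+1)\,L)$ function values [9]. The closest earlier work is by Charisopoulos and Davis [10]. Given subgradients and the value $f_\star$, their method converges superlinearly on sharp semismooth functions. Its rate depends on a modulus of semismoothness, which (2) does not control. The superlinear method of Gebken and Ulbrich [11] uses higher-order models.

We show that, once $L$ exceeds a polynomial in $n$ and $\ln\kappa$, a randomized method solves (1) with $O(nL/\ln L)$ function values and no knowledge of $f_\star$. For $\kappa\ge 3n$ this is optimal even among methods that receive subgradients and know $f_\star$. At still higher accuracy, deterministic methods using values need more calls by a factor of exact order $n$. A saving of the same doubly logarithmic type is known for Newton's method in one variable [12].

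We write $xy$ for the inner product, $\|\cdot\|$ for the Euclidean or operator norm, and $e_k$ for the coordinate vectors. The closed ball with center $c$ and radius $R$ is $B(c,R)$, and $B=B(0,1)$. Further, $a_+=\max\{a,0\}$ and $h_U(x)=\max_{g\in U}gx$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $\asymp$ means equality up to absolute positive factors.

## 1 Sharp Problems and Their Complexity

Let $\mathcal S(n,\kappa)$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$ that satisfy (2) and have a minimizer in $B$. A method is given $n$, $\kappa$ and $\varepsilon$. It computes exactly with real numbers, and only its oracle calls are counted. An oracle of order 0 returns $f(x)$. An oracle of order 1 also returns some subgradient at $x$.

Let $N^i_{\rm det}$ be the least number of calls of order $i$ with which a deterministic method finds, for every $f\in\mathcal S(n,\kappa)$ and every such oracle, a point with $f(x)-f_\star\le e^{-L}$. Define $N^i_{\rm ran}$ in the same way for randomized methods with success probability at least $1/2$.

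**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge1$ and $\kappa\ge3n$.*

*(a) If $L\ge(2n\ln\kappa)^C$, then*
$$N^0_{\rm ran}\asymp N^1_{\rm ran}\asymp \frac{nL}{\ln L}.$$

*(b) If $L\ge(2n\ln\kappa)^{Cn}$, then*
$$N^0_{\rm det}\asymp\frac{n^2L}{\ln L}.$$

Since $N^1_{\rm ran}\le N^1_{\rm det}\le N^0_{\rm det}$, all four complexities have order $L/\ln L$ for fixed $n$ and $\kappa\ge 3n$.

The upper bounds use three known procedures in dimension $d\le n$. Put $\rho=2n^2$.

- **Minimization** ([9], [13, Sect. 4.3]). A convex 1-Lipschitz function can be minimized over a ball of radius $R$ to accuracy $t<R$, deterministically, with a number of values polynomial in $n$ and $\ln(R/t)$.
- **Rounding** ([13, Sects. 4.3, 4.4, 4.6]). Let a convex body $K$ be given by a membership test and by balls $B(x,r)\subset K\subset B(x,R)$. One can deterministically find $z$ and $A$ with $z+AB\subset K\subset z+\rho AB$, using a number of tests polynomial in $n$ and $\ln(R/r)$. If $K=-K$, the inclusions remain true with $z=0$.
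- **Sampling** ([14, 15]). If $B\subset K\subset\rho B$, a random point within total variation distance $\alpha$ of the uniform distribution on $K$ can be produced with a number of membership tests polynomial in $n$ and $1/\alpha$.

Until the end of Section 3 we assume only $\kappa\ge3$. The symbol $P$ stands for various positive quantities bounded by a fixed power of $2n\ln\kappa$.

First we make the solution set bounded, by replacing $f$ with $\frac12(f+\operatorname{dist}(\cdot,2B))$. The new function is 1-Lipschitz, its solution set is $X_\star\cap2B$, and it satisfies (2) with constant $8\kappa$. To check the last claim, let $D=\operatorname{dist}(x,X_\star)+\operatorname{dist}(x,2B)$, let $p$ be the projection of $x$ on $X_\star$, and take $x^\circ\in X_\star\cap B$. Since $\|p\|\le2+D$, the point $(p+Dx^\circ)/(1+D)$ lies in $X_\star\cap2B$. It is within $3D$ of $p$, hence within $4D$ of $x$.

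From now on $f$ and $X_\star$ refer to the new problem. It suffices to find a point within distance $\varepsilon$ of $X_\star$.

The algorithm will sometimes restrict $f$ to a hyperplane. Each restriction preserves $f_\star$ and multiplies the constant in (2) by at most $5\rho$. Thus (2) always holds with
$$\bar\kappa=8\kappa(5\rho)^n,\qquad \ln\bar\kappa\le P .$$

**Lemma 1.** *There is a deterministic procedure* Halve$(c,R)$ *which uses at most $T\le P$ values and returns one of the following:*

1. *a ball of radius $R/2$ containing $X_\star$;*
2. *a hyperplane $H$ meeting $X_\star$, such that $\operatorname{dist}(x,X_\star\cap H)\le5\rho\operatorname{dist}(x,X_\star)$ for all $x\in H$;*
3. *a report of failure, which is possible only if $X_\star\not\subset B(c,R)$.*

*Proof.* Passing to $f(c+Rx)/R$, assume $B(c,R)=B$. Put $t=1/(8\rho\bar\kappa)$ and find a $t$-minimizer $x^0$ of $f$ on $4\rho B$. Report failure if $\|x^0\|>2$. Otherwise round the body
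$$K=\{x\in4\rho B: f(x)\le f(x^0)+t\}\supset B(x^0,t),$$
and report failure if $z+AB\not\subset2B$. When $X_\star\subset B$, condition (2) gives $K\subset2B$, so there is no failure.

Suppose no failure occurred. Then $K\subset3\rho B$, so by convexity $K$ is a whole level set of $f$. Hence $X_\star\subset K\subset X_\star+2\bar\kappa tB$. Let $a=\|A\|$. If $\rho a\le1/2$, return $B(z,1/2)$.

Otherwise $a>4\bar\kappa t$. Return the hyperplane $H$ through $z$ orthogonal to a longest axis of $z+AB$. The set $X_\star$ has diameter at most $2\rho a$, and it has points at distance at least $a/2$ from $H$ on both sides. Let $x\in H$, and let $p\in X_\star$ be its projection, at distance $D$. The segment from $p$ to such a point on the opposite side meets $H$ within distance $(2D/a)\,2\rho a=4\rho D$ of $p$. This gives the inequality in item 2. ∎

Repeated use of Halve gives a geometric rate. We shall need it only for verification and in rare unfavorable cases.

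## 2 Corrections Along Fixed Rays

Suppose that $f-f_\star$ is positively homogeneous about $x^\star$, and affine near the two rays $x^\star\pm ty$, $t>0$. For $c$ close to $x^\star$, the difference $f(c+ty)-f(c-ty)$ then gives a linear equation for $c-x^\star$. With $n$ suitable pairs of rays one can solve for $x^\star$.

A general sharp function has neither property. We show that both hold approximately, along most rays and over most long ranges of scales. The same rays can then be used many times, which repays the cost of finding them.

Fix an integer $q\ge(2n\ln\kappa)^{C_0}$. Only finitely many quantities $P$ occur below, and none depends on $q$. We take $C_0$ so large that all of them are at most $\sqrt q$. Put
$$\theta=q^{-8},\qquad \zeta=q^{-20}.$$
Let $d\le n$ be the current dimension. For a function $G$ on $\mathbb R^d$ write
$$Q_G(y)=\sum_{k=1}^d\bigl(G(y+\theta e_k)+G(y-\theta e_k)-2G(y)\bigr).$$

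The method consists of stages, described in Algorithm 1. It has a randomized and a deterministic version. The integer $J$ is specified after the algorithm.

---

**Data:** A ball $B(c,R)\supset X_\star$.

**Result:** A ball of radius $Rq^{-J}$ containing $X_\star$, or a hyperplane as in Lemma 1.

**Step 1. Scale:** Put $t=R/\zeta$. By rounding, find a matrix $A$ such that the function
$$\tilde G(y)=\bigl(f(c+tAy)+f(c-tAy)-2f(c)\bigr)/t$$
satisfies $B\subset\{\tilde G\le1\}\subset\rho B$.

**Step 2. Select:** In the randomized version, the candidates are $q^3$ independent samples from $\{\tilde G\le1\}$, each within total variation distance $q^{-4}$ of uniform. In the deterministic version, they are all $y\in\zeta\mathbb Z^d\cap2\rho B$ with $\tilde G(y)\le1+q\zeta$.

*Retain* the candidates with $Q_{\tilde G}(y)\le2q^5\theta^2$. For each of them compute
$$p_k(y)=\frac{\tilde G(y+\theta e_k)-\tilde G(y-\theta e_k)}{2\theta},\qquad b(y)=\frac{f(c+tAy)-f(c-tAy)}t .$$
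Choose retained points $y^1,\dots,y^d$ maximizing $|\det(p(y^1),\dots,p(y^d))|$. If there is no nonzero determinant, go to Step 5.

**Step 3. Correct:** Put $c^0=c$. For $j=0,\dots,2J-1$, with $t_j=tq^{-j}$, solve for $\hat\xi$ the linear system
$$p(y^i)\hat\xi=\frac{f(c^j+t_jAy^i)-f(c^j-t_jAy^i)}{t_j}-b(y^i),\qquad i=1,\dots,d,$$
and put $c^{j+1}=c^j-t_jA\hat\xi$.

**Step 4. Verify:** Call Halve$(c^{2J},2Rq^{-J})$. Unless it fails, return its result.

**Step 5. Fall back:** Starting from $B(c,R)$, apply Halve until it returns a hyperplane or the radius is at most $Rq^{-J}$. Return the hyperplane, or the last ball enlarged to radius $Rq^{-J}$.

**Algorithm 1:** One stage of the method.

---

The first stage starts from $2B$. When a hyperplane $H$ is returned, we restrict $f$ to $H$, project $c$ on $H$, and keep $R$. The method stops and outputs $c$ when $R\le\varepsilon$ or $d=0$. By Lemma 1 its output is always correct.

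The body rounded in Step 1 is $\{x:f(c+tx)+f(c-tx)-2f(c)\le t\}$. It contains $\frac12B$ by the Lipschitz condition and lies in $\bar\kappa B$ by (2). Therefore
$$\|A\|\le\bar\kappa,\qquad\|A^{-1}\|\le2\rho. \tag{3}$$
Steps 1 and 2 use at most $q^{C_1}$ values in the randomized version and $q^{C_1n}$ in the deterministic one, for a positive integer $C_1$. We let $J$ be this bound.

For the analysis, fix one solution $x^\star$ for as long as the space is unchanged. Define
$$F_s(y)=\frac{f(x^\star+stAy)-f_\star}{st},\qquad G_s(y)=F_s(y)+F_s(-y),\qquad s>0.$$
These are perspective transforms, like the function in Lemma 1 of [1]. They are nonnegative and convex in $y$, and nondecreasing in $s$. Put
$$F=F_1,\quad G=G_1,\quad K=\{G\le1\},\quad s_0=q^{-2J},\quad \Delta=G-G_{s_0}\ge0 .$$
Since $\|c-x^\star\|\le\zeta t$, we have $|\tilde G-G|\le4\zeta$ everywhere. As $G(0)=0$, it follows that
$$(1-4\zeta)K\subset\{\tilde G\le1\}\subset(1+4\zeta)K,\qquad \tfrac12B\subset K\subset2\rho B. \tag{4}$$

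Each coordinate of a subgradient lies between the backward and forward difference quotients. Hence every retained point $y$ satisfies
$$Q_G(y)\le3q^5\theta^2=3q^{-3}\theta,\qquad \|p(y)-g\|_\infty\le2q^{-3}\quad\text{for all }g\in\partial G(y). \tag{5}$$

Put $\beta=1/(2\rho(n+1))$. The next lemma gives conditions under which the corrections work.

**Lemma 2.** *Suppose that $\operatorname{diam}X_\star\le2Rq^{-2J}$ and that*
$$\Delta(y)\le\theta^2\ \text{ for all retained }y,\qquad \max_{y\ \rm retained}|p(y)\xi|\ge\tfrac12\beta\|\xi\|\ \text{ for all }\xi. \tag{6}$$
*Then Step 5 is not executed.*

*Proof.* Let $y$ be retained, $s_0\le s\le1$ and $\|\xi\|_1\le\theta$. For $w=\pm y$ choose $g^w\in\partial F(w)$. The function $\xi\mapsto F(w+\xi)-F(w)-g^w\xi$ is convex and nonnegative, and it is at most $Q_F(w)$ at the points $\pm\theta e_k$. Therefore
$$F_s(w+\xi)\le F(w+\xi)\le F(w)+g^w\xi+Q_F(w).$$
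Applying this to $-\xi$ and using convexity gives
$$F_s(w+\xi)\ge2F_s(w)-F_s(w-\xi)\ge F(w)+g^w\xi-Q_F(w)-2\bigl(F(w)-F_{s_0}(w)\bigr).$$
We have $g^y-g^{-y}\in\partial G(y)$ and $Q_F(y)+Q_F(-y)=Q_G(y)$. Also $b(y)$ differs from $F(y)-F(-y)$ by at most $2\zeta$. By (5) and (6),
$$|F_s(y+\xi)-F_s(-y+\xi)-b(y)-p(y)\xi|\le Q_G(y)+2\Delta(y)+2\zeta+2q^{-3}\theta\le6q^{-3}\theta. \tag{7}$$

By (6), the determinant in Step 2 is nonzero. By its maximality and Cramer's rule, each retained $p(y)$ is a linear combination of the $p(y^i)$ with coefficients in $[-1,1]$. Thus
$$\max_i|p(y^i)\xi|\ge\beta\|\xi\|/(2d)\quad\text{for all }\xi. \tag{8}$$

Write $c^j=x^\star+t_jA\xi^j$. We claim that $\|\xi^j\|_1\le\theta$ for all $j\le2J$. For $j=0$, (3) gives $\|\xi^0\|_1\le P\zeta\le\theta$. Suppose the claim holds for some $j<2J$. The quotient measured in Step 3 equals $F_s(y^i+\xi^j)-F_s(-y^i+\xi^j)$ with $s=q^{-j}$. By (7) and (8),
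$$\|\xi^j-\hat\xi\|_1\le Pq^{-3}\theta\le\theta/q .$$
Since $\xi^{j+1}=q(\xi^j-\hat\xi)$, the claim follows.

Finally, $J\ge q$ and $\ln\bar\kappa\le\sqrt q$, so
$$\|c^{2J}-x^\star\|\le\bar\kappa\theta tq^{-2J}\le Rq^{-J}.$$
Hence $X_\star\subset B(c^{2J},2Rq^{-J})$, and Step 4 does not fail. ∎

To secure (6), we measure the departure of $f$ from homogeneity by the nonincreasing function
$$W(\tau)=\int_{\mathbb R^d}\Bigl(1-\frac{f(x^\star+\tau x)+f(x^\star-\tau x)-2f_\star}{\tau}\Bigr)_+dx .$$
Note that $W(st)=|\det A|\int(1-G_s)_+$. Put $\lambda=8(n+1)$. Let $\delta=\zeta$ in the randomized version and $\delta=\zeta^{n+1}$ in the deterministic one. Call a stage *regular* if
$$\operatorname{diam}X_\star\le2Rq^{-2J}\qquad\text{and}\qquad W(s_0t)\le(1+\delta)W(\lambda t). \tag{9}$$
Whether a stage is regular is determined before it draws any samples.

**Lemma 3.** *At a regular stage, (6) holds with probability at least $1-5/q$ in the randomized version, and always in the deterministic version.*

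*Proof.* We first bound the slopes of $G$. The sets
$$D_s=\{(y,a):|a|\le1-G_s(y)\}$$
are symmetric convex bodies in $\mathbb R^{d+1}$. By (9), $D_\lambda\subset D_1$ has more than half the volume of $D_1$.

Let a linear functional $\ell$ have maximum 1 on $D_1$. The section $\ell=0$ is the largest of the parallel sections, and $D_1$ contains a double cone over it. Hence the slab $|\ell|\le\alpha$ contains at most the fraction $(d+1)\alpha$ of $D_1$. So the maximum of $\ell$ on $D_\lambda$ is at least $1/(2d+2)$, which proves $D_1\subset(2d+2)D_\lambda$.

Since $G_\lambda(y)=G(\lambda y)/\lambda$, we obtain $G\le\lambda$ on $4K$. By (4), $2K+B\subset4K$. Consequently every $G_s$ with $s\le1$ is $\lambda$-Lipschitz on $2K$.

Now let $y$ be uniform on $K$. We establish three estimates. First, by (9),
$$\int_K\Delta\le\int(1-G_{s_0})_+-\int(1-G)_+\le\delta\operatorname{vol}K,\qquad\text{so}\quad \mathbb E\,\Delta(y)\le\delta. \tag{10}$$

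The second estimate says that $G$ is nearly affine around a random point, an idea used in [16]. If $\varphi$ is $\lambda$-Lipschitz on $[a-\theta,a'+\theta]$, then cancellation gives
$$\int_a^{a'}\bigl(\varphi(u+\theta)+\varphi(u-\theta)-2\varphi(u)\bigr)du\le2\lambda\theta^2.$$
Apply this to the chords of $K$ parallel to $e_k$. One of them has length at least 1. Steiner symmetrization therefore shows that the projection of $K$ along $e_k$ has $(d-1)$-volume at most $d\operatorname{vol}K$. Summing over $k$,
$$\mathbb E\,Q_G(y)\le2\lambda d^2\theta^2. \tag{11}$$

Third, for a unit vector $\xi$, integration by parts gives
$$\mathbb E\,[(\nabla G(y)\xi)(y\xi)]=\mathbb E\,(1-G(y))\ge1/(d+1).$$
Since $|y\xi|\le2\rho$, we have $\mathbb E|\nabla G(y)\xi|\ge\beta$. Hence
$$\mathbb E\,\nabla G(y)\nabla G(y)^{\mathsf T}\succeq\beta^2I. \tag{12}$$

Take $q^3$ independent uniform points of $K$. By (11) and Markov's inequality, they all satisfy $Q_G(y)\le q^5\theta^2$, except with probability $1/q$. The empirical version of the matrix in (12) has mean squared Frobenius error at most $\lambda^4q^{-3}$. It is therefore at least $\frac12\beta^2I$, except with probability $1/q$. So with probability at least $1-2/q$,
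$$Q_G(y)\le q^5\theta^2\ \text{ for all sampled }y,\qquad \max_{y\ \rm sampled}|\nabla G(y)\xi|\ge\beta\|\xi\|/\sqrt2\ \text{ for all }\xi. \tag{13}$$

*Randomized version.* On the event (13) all points are retained, and (5) gives the second part of (6). By (10), the first part fails with probability at most $q^3\delta/\theta^2=1/q$. By (4), the actual sample differs from a uniform sample of $K$ by at most $q^3(q^{-4}+8d\zeta)\le2/q$ in total variation. The total failure probability is at most $5/q$.

*Deterministic version.* Take any sample satisfying (13), and move each of its points to a nearest point of $\zeta\mathbb Z^d$. This changes $\tilde G$ and $Q_{\tilde G}$ by at most $P\zeta$, and $p$ by at most $P\zeta/\theta$. The moved points have $\tilde G\le1+q\zeta$, so they lie in $2\rho B$. They are thus retained candidates, and they give the second part of (6).

For the first part, let $y\in K$ and average $\Delta$ over $y+\zeta(K-y)\subset K$. By (10) and the Lipschitz bound,
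$$\Delta(y)\le\delta\zeta^{-d}+8\lambda\rho\zeta\le P\zeta.$$
Every candidate lies in $(1+2q\zeta)K$, and hence satisfies $\Delta(y)\le Pq\zeta\le\theta^2$. ∎

## 3 Convergence

Sharpness bounds the total variation of $\ln W$, so few stages can be irregular. This gives the upper bounds.

**Theorem 2.** *Let $\kappa\ge3$ and $L\ge1$, and let $q\ge(2n\ln\kappa)^{C_0}$ be an integer. For every $f\in\mathcal S(n,\kappa)$, both versions of the method return an $e^{-L}$-solution using function values only. The expected number of values in the randomized version is at most*
$$\frac{7nL}{\ln q}+q^{C_2}.$$
*The number of values in the deterministic version is at most*
$$\frac{7nL}{\ln q}+q^{C_2n}.$$

*Proof.* At most $n$ stages return a hyperplane. At most $(L+1)/(J\ln q)+1$ stages return a ball.

Consider the consecutive stages performed in one space, of dimension $d$. Their radii form a geometric progression with ratio $q^{-J}$. Hence all but the last two satisfy the first condition in (9), and for these stages $s_0t\ge\operatorname{diam}X_\star$.

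For positive $\tau\ge\operatorname{diam}X_\star$, the quotient in the definition of $W(\tau)$ lies between $2(\|x\|-1)/\bar\kappa$ and $2\|x\|$. Thus
$$\frac{2^{-d}}{d+1}\operatorname{vol}B\le W(\tau)\le\bar\kappa^d\operatorname{vol}B .$$
On this range the monotone function $\ln W$ varies by at most $P$. Every $\tau$ belongs to at most three of the intervals $[s_0t,\lambda t]$. So at most $3P/\ln(1+\delta)$ of these stages violate the second condition in (9). Summing over the at most $n$ spaces, every run has at most $P/\delta$ irregular stages.

Steps 1–4 use at most $J+4nJ+T\le6nJ$ values. Step 5 uses at most $2TJ\log_2q$. So no stage uses more than $qJ$ values. By Lemmas 2 and 3, the expected cost of a regular stage, conditional on the past, is at most
$$6nJ+\frac5q\,2TJ\log_2q\le7nJ .$$
In the deterministic version it is at most $6nJ$. The total cost, in expectation for the randomized version, is therefore at most
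$$7nJ\Bigl(\frac{L+1}{J\ln q}+n+1\Bigr)+\frac{PqJ}{\delta}.$$
Substituting $J$ and $\delta$ proves both bounds. ∎

## 4 Lower Bounds

The first lower bound allows both randomization and subgradients. It uses the nested construction of Nemirovski and Yudin [5], analyzed by revealing signs as in [17]. Here the slopes decrease slowly from one scale to the next, so that the function stays sharp.

**Theorem 3.** *If $\kappa\ge3n$ and $L\ge10\ln\kappa$, then*
$$N^1_{\rm ran}+1\ge\frac{nL}{16\ln(10L/\ln\kappa)} .$$
*This holds even if $f_\star$ is known and the solution is unique.*

*Proof.* Put
$$\sigma=\frac{\ln\kappa}{10L},\qquad m=\Bigl\lfloor\frac{L}{2\ln(1/\sigma)}\Bigr\rfloor .$$
Then $1\le m\le L$ and $m\ge L/(4\ln(1/\sigma))$. For $1\le j\le m$ let
$$r_j=\sigma^j/\sqrt n,\qquad a_j=e^{-5\sigma j},\qquad w_j=\sum_{j<l\le m}r_l\le2\sigma r_j.$$
For signs $s\in\{-1,1\}^m$ put $c_j=\sum_{l\le j}s_lr_l$, with $c_0=0$, and define
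$$\psi_j(z)=a_j(|z-c_j|-w_j),\qquad\varphi_s(z)=\max_{1\le j\le m}\psi_j(z).$$
Then $\varphi_s(c_m)=0$ and $\varphi_s(z)\ge a_m|z-c_m|$.

Choose $s^1,\dots,s^n$ independently and uniformly, and let $f(x)=\max_i\varphi_{s^i}(x_i)$. Since $a_m\ge\kappa^{-1/2}\ge\sqrt n/\kappa$, we have $f\in\mathcal S(n,\kappa)$, with $f_\star=0$ and a unique solution. The oracle takes the least maximizing $i$, then the least maximizing $j$, and returns the subgradient $a_j\operatorname{sign}(x_i-c_j)e_i$.

Suppose that in some coordinate only $s_1,\dots,s_{j-1}$ have been revealed. For a given $z$, put $D=|z-c_{j-1}|+r_j$ and $u=a_j(D-w_j)$. Then $\psi_j(z)\le u$, with equality for at least one value of $s_j$. For $l>j$,
$$\psi_l(z)\le a_{j+1}(D+w_j)\le u,$$
because $w_j\le2\sigma D$ and $e^{-5\sigma}(1+2\sigma)\le1-2\sigma$. Thus $\max\{\psi_1(z),\dots,\psi_{j-1}(z),u\}$ is an upper estimate of $\varphi_s(z)$. This estimate is at least
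$$a_mr_m/2\ge\sigma^m/(2\kappa)>e^{-L}. \tag{14}$$
In a coordinate with no hidden signs, we use the exact value as the estimate.

A query $x$ can be answered as follows. Take the least coordinate $i$ with the largest estimate. If it has no hidden signs, stop. Otherwise reveal its next sign $s_j$, and stop if $\psi_j(x_i)=u$. If not, update the estimate and repeat.

On stopping, $f(x)$ equals the last selected estimate, and the oracle's answer is determined by the revealed signs. The hidden signs remain independent and uniform. Each revelation stops the process with probability at least $1/2$, so a query reveals at most two signs on average.

Treat the output of a method with $N$ calls as one more query. By (14), its value can be at most $e^{-L}$ only if all $nm$ signs have been revealed. Markov's inequality bounds the probability of this by $2(N+1)/(nm)$. Success probability $1/2$ therefore requires $N+1\ge nm/4$. ∎

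In particular, when $L\ge10\ln\kappa$ is of the order of $\ln\kappa$, the center of gravity method remains optimal. Some threshold on $L$ in Theorem 1 is thus necessary.

The second lower bound is built in the conjugate space. The adversary keeps a convex set $U$ of slopes that are still available, and each answer costs it only a cap of $U$ of very small volume.

**Theorem 4.** *Let $n\ge4$, $\kappa\ge2$, $L\ge1$ and $M=\lceil(2000n)^2L^{4/n}\rceil$. Then*
$$N^0_{\rm det}\ge\lfloor n/4\rfloor\,\lfloor L/\ln M\rfloor .$$

*Proof.* Put $k=\lfloor n/4\rfloor$, $m=\lfloor L/\ln M\rfloor$ and $\eta=2k/M$. We may assume $m\ge1$. Consider a deterministic method with fewer than $km$ calls. Count its output as a query, and add queries until there are $km$. We answer them in $m$ rounds of $k$.

Between rounds we keep a convex 1-Lipschitz function $\varphi$ that agrees with all answers, a ball $B(c,r)$, a number $b$, and a compact convex set $U$ with $\frac12B\subset U\subset B$. They satisfy
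$$\varphi\le b\ \text{ on }B(c,r),\qquad \varphi(y)\ge b+h_U(y-c)+2r\ \text{ at every earlier query }y. \tag{15}$$
Initially $\varphi=0$, $b=0$, $c=0$, $r=1/2$ and $U=B$.

*Answering a round.* For $x\in B(c,r)$ put
$$f_x=\max\{\varphi,\ b+h_U(\cdot-x)\}.$$
By (15), all these functions agree with the earlier answers. We maintain a compact set $X$, initially $B(c,r)$, and for each $x\in X$ a function $\varphi_x$, initially $f_x$. The values of $\varphi_x$ will depend continuously on $x$.

Given a query $y$, let $v_-$ and $v_+$ be the minimum and maximum of $\varphi_x(y)$ over $X$. If they coincide, answer with that value. Otherwise divide $[v_-,v_+]$ into $M$ equal closed intervals. Replace $X$ by the preimage of an interval that carries at least $1/M$ of its volume.

Suppose the midpoint of this interval is in the lower half of $[v_-,v_+]$. Answer with its right endpoint $v$. Let $\varphi_+$ be one of the functions, before $X$ was reduced, with $\varphi_+(y)=v_+$. Replace each remaining $\varphi_x$ by
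$$(1-\tau_x)\varphi_x+\tau_x\varphi_+,\qquad \tau_x=\frac{v-\varphi_x(y)}{v_+-\varphi_x(y)}\le\frac2M .$$
In the other case use the left endpoint and $v_-$. The new functions agree with the new answer and with all earlier ones.

After $k$ queries, $X$ has at least the fraction $M^{-k}$ of the volume of $B(c,r)$. Each $\varphi_x$ is a convex combination of functions $f_{x'}$, with weight at least $1-\eta$ on $f_x$. Hence
$$\varphi_x\ge b+h_U(\cdot-x)-2\eta r,\qquad\varphi_x(x)\le b+2\eta r. \tag{16}$$

*Choosing the next center.* For a query $y$ of this round, define the cap
$$U(y,x)=\{g\in U:\ g(y-x)\ge h_U(y-x)-7\eta r\}.$$
We bound its average volume using Minty's change of variables [18]. As $x$ ranges over $B(c,r)$, the vector $u=(y-x)/r$ ranges over a ball of radius 1. Any two pairs $(u,g)$ and $(u',g')$, with slopes in the corresponding caps, satisfy
$$(g-g')(u-u')\ge-14\eta .$$
If also $u+g=u'+g'$, then $\|u-u'\|^2\le14\eta$. The sum $u+g$ lies in a fixed ball of radius 2. Integrating in the variables $(u+g,u)$, the set of all such pairs has volume at most $(56\eta)^{n/2}(\operatorname{vol}B)^2$.

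So the mean of $\operatorname{vol}U(y,x)/\operatorname{vol}B$ over $x\in B(c,r)$ is at most $(28n/M)^{n/2}$. Consequently, for some $c'\in X$, the $k$ caps $U(y,c')$ together have volume at most
$$kM^k(28n/M)^{n/2}\operatorname{vol}B\le2^n(28n)^{n/2}M^{-n/4}\operatorname{vol}B<\frac{4^{-n}}L\operatorname{vol}B. \tag{17}$$

Put $\varphi'=\varphi_{c'}$, $r'=\eta r$ and $b'=b+3\eta r$. Let $U'$ consist of those $g\in U$ for which
$$g(y-c')\le h_U(y-c')-7\eta r$$
at every query $y$ of this round.

By (17), all $m\le L$ rounds together remove less than $4^{-n}\operatorname{vol}B$ from $B$. A closed convex subset of $B$ that misses a point of $\frac12B$ misses a ball of radius $1/4$ inside $B$. Hence $U'\supset\frac12B$.

The first part of (15) for the new data follows from (16) and the Lipschitz condition. The second part follows from (16) for the new queries. For older queries it persists, because $U'\subset U$, $\|c'-c\|\le r$ and $b'-b+2r'=5\eta r\le r$.

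*The final function.* After $m$ rounds take $f=\max\{\varphi,\ b+h_U(\cdot-c)\}$. It agrees with all answers. It satisfies $f(c)=b$ and $f(x)\ge b+\frac12\|x-c\|$, and $\|c\|\le1$. Thus $f\in\mathcal S(n,2)$. By (15), every query, including the output, has error at least $2r=\eta^m>e^{-L}$. ∎

*Proof of Theorem 1.* For (a), apply Theorem 2 with $q=\lfloor L^{1/(2C_2)}\rfloor$, which is admissible when $C$ is large. The expected number of values is $O(nL/\ln L)$. Stopping at twice this bound gives success probability at least $1/2$. Theorem 3 gives the matching lower bound, since $N^1_{\rm ran}\le N^0_{\rm ran}$.

For (b), apply Theorem 2 with $q=\lfloor L^{1/(2C_2n)}\rfloor$ to obtain $O(n^2L/\ln L)$. In this range of $L$, the number $M$ of Theorem 4 satisfies $\ln M=O((\ln L)/n)$. This gives the lower bound for $n\ge4$. For $n\le3$ it follows from Theorem 3. ∎

## Conclusion

At high accuracy, sharpness alone reduces the oracle complexity of convex minimization in fixed dimension from order $\ln(1/\varepsilon)$ to order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. In the ranges of Theorem 1, randomized methods gain nothing in order from subgradients, while methods using values gain a factor of order $n$ from randomization.

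These are results about oracle calls in exact arithmetic. The thresholds on $L$ are large, and we make no claim about the practical speed of Algorithm 1. One case remains open: for deterministic methods with subgradients, the coefficient of $L/\ln L$ is determined only to lie between the orders $n$ and $n^2$.
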